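# Random Gossip Is a Privacy Mechanism: Noiseless Decentralized Learning at the Central Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning (DL) exposes every node's model to its peers, and differentially private DL algorithms respond by injecting noise in each round. Shatter (Biswas et al.) instead scatters model chunks over a changing random topology, but it has no differential privacy guarantee. We prove that scattering can provide one. In a variant of Shatter where each parameter is averaged with a constant number of secretly sampled peers, the entire view of a curious node is $(\varepsilon,\delta)$-differentially private. The only randomness is the initialization and the choice of peers. The result holds for non-convex losses, in exact fixed-point arithmetic, and against an attacker who knows all other data. For small step sizes, $\varepsilon$ is within a constant factor of what a trusted server obtains with Gaussian noise. The protection comes from the disagreement between heterogeneous nodes. A public, deterministic change of the local losses guarantees this disagreement on every dataset and yields the optimal central-model rate for convex learning. We also prove that privacy fails if chunks are coarse, if the topology is revealed, or if the nodes agree.

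## 1 Introduction

In DL, $n$ nodes train a model with $d$ parameters by alternating local gradient steps with averaging among neighbors [21]. Training data stays on the devices, but the exchanged models allow membership inference and data reconstruction [14, 22]. The standard remedy with a formal guarantee is differential privacy (DP), obtained by perturbing every update [1, 4, 11, 19].

Biswas et al. [6] asked whether the perturbation can be avoided. Their system, Shatter, cuts each model into $k$ chunks and sends them through virtual nodes over a topology that is redrawn every round. It resists several attacks in experiments. Its analysis bounds, under a Gaussian model of the parameters, the mutual information between the part of a model that a peer receives in one round and the part it misses. This leaves open whether *any* attack on the *training data*, using *all rounds*, must fail.

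There is reason to doubt it. Every message is an exact parameter value, and a DP attacker knows every record but one. A node's choice of $r$ peers carries only $r\log_2 n$ bits of entropy.

We show that these bits suffice. Suppose that updates have size at most $G$ per coordinate, that their spread across nodes is of the same order, and that one record changes them by at most $\Delta$ per coordinate. With one parameter per chunk, constant $r$ and a small step size, the view of a curious node over $T$ rounds is $(\varepsilon,\delta)$-DP with

$$\varepsilon=O\!\left(\frac{\Delta}{G}\sqrt{\frac{dT\log(1/\delta)}{n}}\right).$$

Random gossip already makes the average model fluctuate by $O(G/\sqrt n)$ per coordinate and round. A trusted server adding Gaussian noise of that size would obtain the same $\varepsilon$.

Our contributions are as follows.

- We describe a variant of Shatter that needs no virtual nodes (Section 4) and prove its convergence (Theorem 1).
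- We prove the guarantee above for non-convex losses and extend it to coalitions of up to $n^{1-\gamma}$ nodes (Theorem 2, our main result). To our knowledge, this is the first DP guarantee for DL in which no round adds noise or uses randomized quantization.
- We show that the protocol attains the optimal privacy–utility rate of the central model for convex losses, with no heterogeneity assumption on the data (Theorem 3).
- We show that privacy fails without fine chunks, without a secret topology, or without heterogeneity (Theorem 4).

The results are asymptotic in $n$. Our constants are too large to certify a deployment of the size studied in [6].

## 2 Background and Preliminaries

Node $i\in[n]$ holds a dataset that defines a loss $f_i:\mathbb R^d\to\mathbb R$, and the nodes minimize $f=\frac1n\sum_i f_i$. In the original D-PSGD algorithm [21], a node computes a gradient at its current model, averages that model with those of its neighbors, and then applies the gradient. Epidemic learning [12] redraws the neighbors in every round.

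### 2.1 Differential Privacy in DL

Two inputs $\mathcal D,\mathcal D'$ are *adjacent at $v$* if they differ in one record of node $v$. Following [10, 11], a protocol is *$(\varepsilon,\delta)$-DP against a coalition $B$* if, for all inputs adjacent at some $v\notin B$ and every set $\mathcal S$,

$$\mathbb P_{\mathcal D}(\mathrm{View}_B\in\mathcal S)\le e^{\varepsilon}\,\mathbb P_{\mathcal D'}(\mathrm{View}_B\in\mathcal S)+\delta .$$

### 2.2 Threat Model

A fixed coalition $B$ of $b\ge1$ nodes is honest but curious; [6] considers $b=1$. The other nodes are called *honest*. The coalition knows $\mathcal D$ and $\mathcal D'$ and is computationally unbounded.

Its view contains its members' models and random choices in all rounds. It also contains every message they send or receive, with the true identity of the other endpoint. The coalition does not observe traffic between honest nodes.

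## 3 Motivation

Three observations, stated informally here, guide the design and the proof.

**1) Disagreement is a source of randomness.** Heterogeneous nodes pull each parameter in different directions, so its $n$ copies never coincide. An average of $r$ secretly chosen copies is random even to someone who knows all $n$ of them.

**2) Gossip keeps this randomness smooth.** Variance alone does not give DP, since an even-valued variable cannot hide a shift by one. However, averaging replaces the characteristic function $\varphi(\omega)$ of the copies by roughly $\varphi(\omega/(r+1))^r$. Heterogeneity keeps $|\varphi|$ below one at low frequencies. Each round carries this deficit to higher frequencies and amplifies it, until it reaches the least significant bit.

**3) The whole network can hide one record.** A record affects both the disagreement between nodes and their mean. Gossip contracts the first effect, and a curious node sees only an $r/n$ fraction of it. The second effect has size $\Delta/n$ per round and can be absorbed by shifting the hidden averages of all nodes. This costs $n(\Delta/(nG))^2$ in squared Hellinger distance per coordinate, which is the central rate.

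## 4 Design of the Protocol

### 4.1 System Model

Parameters are fixed-point numbers with unit $h$. We store the model of node $i$ as $\theta_i\in\mathbb Z^d$, representing $x_i=h\theta_i$. In round $t$, local training is a deterministic map $u_i^t:\mathbb Z^d\to\mathbb Z^d$ that depends on the node's data. Its entries are bounded by a public integer $G$. Mini-batches, if used, follow a public schedule.

The coordinates are split into $k$ public chunks of equal size. We write $q=r+1$.

### 4.2 Workflow

**Algorithm 1** (from the perspective of node $i$).

1. For each coordinate $c$, independently set $\theta_i^0(c)=\theta_{\rm init}(c)+\mathrm{Bin}(4G^2,\tfrac12)-2G^2$.
2. For $t=0,\dots,T-1$ and each chunk, draw independent uniform indices $J_1,\dots,J_r\in[n]$ and fetch that chunk from these nodes. For each coordinate $c$ in the chunk, set

$$\theta_i^{t+1}(c)=\left\lfloor\frac{\theta_i^t(c)+\sum_{l=1}^r\theta^t_{J_l}(c)}{q}\right\rfloor+u_i^t(\theta_i^t)(c).$$

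**Relation to Shatter.** We keep chunking and the dynamic topology. Virtual nodes are dropped, and chunks are pulled from independent peers, as in segmented gossip [16], instead of travelling on a regular graph. The update is applied in the order of [21]. Nodes also start from independent points, about one update apart. With a common start, $\theta_i^1$ would reveal the first update exactly.

**Gradient updates.** Our main example is

$$u_i^t(\theta)=\operatorname{round}\!\Big(-\frac{\eta}{h}\big(\nabla f_i(h\theta)+\Gamma\chi_i\mathbf 1\big)\Big).\tag{1}$$

Here $\eta$ is the step size, $\Gamma\ge0$ is public, and the $\chi_i\in\{\pm1\}$ are public signs that sum to zero (one of them is $0$ if $n$ is odd). The case $\Gamma=0$ is plain gradient descent. A positive $\Gamma$ *tilts* each local loss by a known linear function and leaves $f$ unchanged.

## 5 Theoretical Analysis

**Notations.** For a matrix $x$ with one row per node, $x_i$ is a row, $x(c)$ is a column, $\bar x$ is the mean row, and $\tilde x_i=x_i-\bar x$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. The standard deviation of $y\in\mathbb R^n$ is $\sigma(y)=\|\tilde y\|/\sqrt n$.

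### 5.1 Convergence

**Theorem 1.** *Let each $f_i$ be $L$-smooth with $\|\nabla f_i\|_\infty\le g$. Run Algorithm 1 with the updates (1), any $k$, $r\ge15$, $\eta L\le\frac18$, $h\le\eta g$ and $G=\lceil\eta(g+\Gamma)/h\rceil$. Put*

$$S=\sqrt d\,(g+\Gamma),\qquad \beta=\eta LS+h\sqrt d/\eta,\qquad F_0=f(x_{\rm init})-\inf f .$$

*Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2=O\Big(\frac{F_0}{\eta T}+\frac{\eta LS^2}{n}+\beta^2\Big).$$

*If $f$ is convex and has a minimizer within distance $R$ of $x_{\rm init}$, then each node's own time average $\hat x_i=\frac1T\sum_{t<T}x_i^t$ satisfies*

$$\mathbb Ef(\hat x_i)-\min f=O\Big(\frac{R^2}{\eta T}+\frac{\eta S^2}{n}+\eta T\beta^2+L\eta^2S^2\Big).$$

The proof is in Appendix A.2. For small $h$ and a tuned step size, the first bound becomes $O\big(\sqrt{LF_0S^2/(nT)}+(LF_0S/T)^{2/3}+LF_0/T\big)$. This has the form of the rate in [6], with $S$ in place of the noise and heterogeneity parameters.

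### 5.2 Privacy Guarantees

We make the following assumptions for both adjacent inputs. Primes refer to $\mathcal D'$.

**Assumption 1** (bounded updates). $\|u_i^t(\theta)\|_\infty\le G$.

**Assumption 2** (smoothness). $\|u_i^t(\theta)-u_i^t(\vartheta)\|\le\lambda\|\theta-\vartheta\|+\sqrt d$, where $\lambda\le\frac18$.

**Assumption 3** (sensitivity). $\|u_v^t(\theta)-u_v'^t(\theta)\|_\infty\le\Delta$, where $n\le\Delta\le G$.

**Assumption 4** (heterogeneity). With probability at least $1-\delta_0$, in every round $t$ and coordinate $c$, the $n$ numbers $u_i^t(\theta_i^t)(c)$ have standard deviation at least $G/\kappa$.

The term $\sqrt d$ accounts for rounding, so (1) satisfies Assumption 2 with $\lambda=\eta L$. The condition $\Delta\ge n$ asks for $\log_2 n$ bits of precision below the influence of one record.

**Theorem 2.** *For every $A\ge1$ and $\gamma\in(0,\frac14]$ there is $r_0=O((A/\gamma)^3)$ such that, for every fixed $r\ge r_0$ and $\kappa\ge1$, there are constants $C_0,n_0$ with the following property. Let $n\ge n_0$ and*

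$$d,T,G\le n^A,\qquad n^{-A}\le\delta\le 1/n,\qquad b\le n^{1-\gamma},\qquad T\ge n^\gamma,\qquad dT\ge n^{1+\gamma}.$$

*Under Assumptions 1–4, Algorithm 1 with $k=d$ is $(\varepsilon,\delta+4\delta_0)$-DP against every coalition of $b$ nodes, where*

$$\varepsilon=C_0\,\frac{\Delta}{G}\sqrt{dT\Big(\frac bn+\lambda^2\Big)\log\frac1\delta},$$

*provided that $\varepsilon\le1$.*

*Remark 1.* The proof occupies Appendices A.3–A.5. The term $\lambda^2$ is dominated by $b/n$ once $\eta L\le n^{-1/2}$. This is weaker than the condition $\eta L\lesssim1/n$ under which the term $\eta LS^2/n$ dominates $(\eta LS)^2$ in Theorem 1.

*Remark 2.* Suppose that each node averages gradients over $m$ records, each bounded by $g$ per coordinate, and that $\Gamma=0$. For small $h$ we have $\Delta/G=O(1/m)$. If the data are heterogeneous in the sense of Assumption 4 and $\eta L\le n^{-1/2}$, the plain noiseless algorithm has $\varepsilon=O\big(\frac1m\sqrt{bdT\log(1/\delta)/n}\big)$.

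Tilting enforces Assumption 4 on every input and lets us choose $\varepsilon$.

**Theorem 3.** *Let $f_i(x)=\frac1m\sum_z f(x;z)$, summed over the $m$ records of node $i$. Suppose each $f(\cdot\,;z)$ is convex and $L$-smooth with $\|\nabla f(\cdot\,;z)\|_\infty\le g$. Fix $A\ge1$, $\gamma\in(0,\frac14]$ and a sufficiently large constant $r$. Let $n$ be large, $b\le n^{1-\gamma}$, $\varepsilon\le1$, $\delta\le1/n$, and $d,m,1/\varepsilon,1/\delta,LR/g\le n^A$.*

*There are data-independent $\eta,h,\Gamma$ and $T=n^{O(1)}$ for which Algorithm 1, with $k=d$ and the updates (1), is $(\varepsilon,\delta)$-DP on all inputs against every coalition of $b$ nodes. Whenever $f$ has a minimizer within distance $R$ of $x_{\rm init}$, every node satisfies*

$$\mathbb Ef(\hat x_i)-\min f=O\!\left(R\,g\sqrt d\cdot\frac{\sqrt{b\,d\log(1/\delta)}}{nm\,\varepsilon}\right).$$

*Remark 3.* For constant $b$, this is the minimax rate of a trusted curator who holds all $nm$ records and minimizes convex $g\sqrt d$-Lipschitz losses [3, 23]. Taking $m=1$ protects a node's entire dataset. The proof is in Appendix A.6.

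Our last result shows what happens when an ingredient is removed.

**Theorem 4.** *Fix $A$ and a sufficiently large constant $r$. Let $n$ be large, $G\le n^A$, $T\ge n$, and let $\Delta\ge n\sqrt d$ be an integer. Let the updates be arbitrary constant vectors $u_1,\dots,u_n$, as for linear losses. Suppose that at least one of the following holds:*

1. *$k\le d/n$;*
2. *the attacker learns all sampled indices;*
3. *$u_1(c)=\dots=u_n(c)$ for some coordinate $c$.*

*Then for every victim $v$ there is $u_v'$ with $\|u_v'-u_v\|_\infty\le\Delta$ such that any other single node can distinguish the two inputs, with error probability at most $0.01$ under each.*

*Remark 4.* In these cases the protocol is not even $(4,0.4)$-DP, even when $\Delta/G$ is polynomially small. The test in case 1 ignores the identity of senders, so anonymity does not prevent it. Case 2 shows that the random initialization alone does not explain Theorem 2. The proof is in Appendix A.7.

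### 5.3 Overhead

A node receives at most $rd$ parameters per round, as in D-PSGD with degree $r$. Requests add $O(\log d)$ bits per parameter and can be batched into one message per peer. A node may therefore contact every peer, but its total traffic stays at $O(d)$ words per round.

## 6 Related Work

**Differential privacy in DL.** Network DP was introduced for noisy random walks [10] and extended to noisy gossip by Muffliato [11]. Bellet et al. [4] obtain tighter accounting through matrix factorization. Koskela and Kulkarni [19] give conditions under which noisy gossip has the central rate. They note that gradients evaluated at unobserved states are not necessarily covered by their guarantee; Theorem 2 covers such gradients. Decor [1] reaches the central rate with pairwise-cancelling noise and also tolerates an eavesdropper, which we do not. All these methods inject noise in every training step.

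**Privacy without noise.** Noiseless privacy [5, 13] relies on the attacker's uncertainty about the data, whereas our attacker knows the data. Sampling followed by suppression of rare values gives DP for discrete releases [20]. Hyland and Tople [17] study the intrinsic randomness of centralized SGD empirically.

**Model chunking.** Chunking has been used for bandwidth [16], for empirical privacy [6] and for accuracy [7]. These works do not prove DP.

**Techniques.** Our coupling follows the idea of absorbing a shift into noise, from privacy amplification by iteration [15] and shifted composition [2]. Here the noise is generated by the state of the algorithm, and its law differs between the two inputs. Lemma 3 is a lattice analogue of Bobkov's bound on moments of the score [8] and uses the decomposition into uniform laws from [9]. That a few random picks from a large pool can mask a value also underlies the split-and-mix protocol [18], where the pool consists of freshly generated random shares.

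## 7 Final Remarks

Random peer selection, which DL already uses to mix models, can supply all the per-round randomness that DP requires.

**Choosing $k$.** We prove privacy for $k=d$ and its failure for $k\le d/n$. The intermediate range is open. The values $k\le16$ used in [6] lie in the range where our variant fails.

**Other variants.** We do not cover regular topologies, local training performed before averaging, or active attackers. We also do not know whether very small degrees suffice.

## References

[1] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, R. Guerraoui. The privacy power of correlated noise in decentralized learning. ICML 2024.

[2] J. Altschuler, S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv, 2023.

[3] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.

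[4] A. Bellet, E. Cyffers, D. Frey, R. Gaudel, D. Lerévérend, F. Taïani. Unified privacy guarantees for decentralized learning via matrix factorization. arXiv:2510.17480.

[5] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. ASIACRYPT 2011.

[6] S. Biswas, M. Even, A.-M. Kermarrec, L. Massoulié, R. Pires, R. Sharma, M. de Vos. Noiseless privacy-preserving decentralized learning. arXiv:2404.09536.

[7] S. Biswas et al. Mosaic Learning: a framework for decentralized learning with model fragmentation. arXiv:2602.04352.

[8] S. Bobkov. Moments of the scores. IEEE Trans. Inf. Theory, 2019.

[9] S. Bobkov, G. Chistyakov, F. Götze. Fisher information and the central limit theorem. Probab. Theory Relat. Fields, 2014.

[10] E. Cyffers, A. Bellet. Privacy amplification by decentralization. AISTATS 2022.

[11] E. Cyffers, M. Even, A. Bellet, L. Massoulié. Muffliato: peer-to-peer privacy amplification for decentralized optimization and averaging. NeurIPS 2022.

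[12] M. de Vos et al. Epidemic learning: boosting decentralized learning with randomized communication. NeurIPS 2023.

[13] Y. Duan. Privacy without noise. CIKM 2009.

[14] A. El Mrini, E. Cyffers, A. Bellet. Privacy attacks in decentralized learning. ICML 2024.

[15] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS 2018.

[16] C. Hu, J. Jiang, Z. Wang. Decentralized federated learning: a segmented gossip approach. arXiv, 2019.

[17] S. Hyland, S. Tople. An empirical study on the intrinsic privacy of SGD. arXiv:1912.02919.

[18] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.

[19] A. Koskela, T. Kulkarni. Differential privacy of decentralized learning: centralized rate conditions and nearly tight guarantees. arXiv:2505.19969.

[20] N. Li, W. Qardaji, D. Su. On sampling, anonymization, and differential privacy. AsiaCCS 2012.

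[21] X. Lian et al. Can decentralized algorithms outperform centralized algorithms? NeurIPS 2017.

[22] D. Pasquini, M. Raynal, C. Troncoso. On the (in)security of peer-to-peer decentralized machine learning. IEEE S&P 2023.

[23] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.

## A Postponed Proofs

### A.1 One Round of Mixing

Let $J_{i,c,l}$ be the indices that node $i$ uses for coordinate $c$ in a given round. Before rounding, averaging maps $x_i(c)$ to $\bar x(c)+M(x)_i(c)$, where

$$M(x)_i(c)=\frac1q\Big(\tilde x_i(c)+\sum_{l=1}^r\tilde x_{J_{i,c,l}}(c)\Big).$$

**Lemma 1.** *Let $x$ be a random matrix with $n$ rows, independent of the indices.*

*(a) Given $x$, the entries in a column of $M(x)$ are independent, with means $\tilde x_i(c)/q$ and variance $r\|\tilde x(c)\|^2/(nq^2)$. Hence $\mathbb E[\|M(x)\|^2\mid x]=\|\tilde x\|^2/q$ and $\|M(x)_i(c)\|_{L^2}\le q^{-1/2}\max_j\|\tilde x_j(c)\|_{L^2}$.*

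*(b) If $p$ is even and $r\ge100p^2$, then $\|M(x)\|_{L^p}\le\frac14\|\tilde x\|_{L^p}$ and $\|M(x)_i(c)\|_{L^p}\le\frac14\max_j\|\tilde x_j(c)\|_{L^p}$.*

*(c) Let $x^t\in\mathbb R^n$ evolve with fresh indices by $x_i^{t+1}=\bar x^t+M(x^t)_i+a^t+\xi_i^t$, where $|\xi_i^t|\le E$. Put $D_t=\max_i\|\tilde x_i^t\|_{L^p}$. In the setting of (b), or if $p=2$ and $r\ge15$, we have $D_{t+1}\le D_t/2+2E$.*

*Proof.* Part (a) is a direct computation.

For (b), condition on $x$. We use the Marcinkiewicz–Zygmund inequality: independent centered random vectors in a Euclidean space satisfy $\|\sum_lZ_l\|_{L^p}\le2\sqrt p\,(\sum_l\|Z_l\|_{L^p}^2)^{1/2}$. For $Z_l=(\tilde x_{J_{i,c,l}}(c))_{i,c}$ we have $\|Z_l\|^2=\sum_{j,c}n_{j,c}\,\tilde x_j(c)^2$ with $n_{j,c}\sim\mathrm{Bin}(n,1/n)$. The moments of $n_{j,c}$ are at most those of a Poisson(1) variable, so $\|n_{j,c}\|_{L^{p/2}}\le p$ and $\|Z_l\|_{L^p}\le\sqrt p\,\|\tilde x\|$. The first bound follows because $(1+2p\sqrt r)/q\le\frac14$. The second follows in the same way with $Z_l=\tilde x_{J_{i,c,l}}(c)$.

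For (c), we have $\|M(x^t)_i+\xi_i^t\|_{L^p}\le D_t/4+E$, and centering at most doubles this bound. ∎

Each column of $\theta^t$ satisfies (c) with $E=2G$, and $D_0\le2\sqrt p\,G$ by Khintchine's inequality. Therefore

$$\|\tilde\theta_i^t(c)\|_{L^p}\le8\sqrt p\,G\qquad\text{for all }t,i,c.\tag{2}$$

### A.2 Proof of Theorem 1

Since $hG\sqrt d\le2\eta S$, inequality (2) gives $\|x_i^t-\bar x^t\|_{L^2}=O(\eta S)$. The tilts cancel in the mean, so

$$\bar x^{t+1}=\bar x^t-\eta\nabla f(\bar x^t)+\xi_t+\eta\rho_t .$$

Here $\xi_t$ is the mean row of $M(x^t)$. By Lemma 1(a), it is centered given the past and $\mathbb E\|\xi_t\|^2=O(\eta^2S^2/n)$. The term $\rho_t$ collects the differences $\nabla f_i(\bar x^t)-\nabla f_i(x_i^t)$ and the rounding errors, so $\|\rho_t\|_{L^2}=O(\beta)$. The initial error $\bar x^0-x_{\rm init}$ is centered, with second moment $O(\eta^2S^2/n)$.

Smoothness, Young's inequality and $\eta L\le\frac18$ give

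$$\mathbb Ef(\bar x^{t+1})\le\mathbb Ef(\bar x^t)-\tfrac\eta4\mathbb E\|\nabla f(\bar x^t)\|^2+O(L\eta^2S^2/n+\eta\beta^2).$$

Summing over $t$ proves the first claim.

If $f$ is convex with minimizer $x^\star$, then $\|x-\eta\nabla f(x)-x^\star\|^2\le\|x-x^\star\|^2-\eta(f(x)-\min f)$. With $R_t=\|\bar x^t-x^\star\|_{L^2}$, Young's inequality gives

$$R_{t+1}^2\le(1+\tfrac1T)R_t^2-\eta\,\mathbb E[f(\bar x^t)-\min f]+O(\eta^2S^2/n+T\eta^2\beta^2).$$

Dividing by $(1+1/T)^{t+1}\in[1,e]$ and summing yields the first three terms of the second claim, for the mean iterates. Finally, smoothness gives $f(x_i^t)-\min f\le2(f(\bar x^t)-\min f)+L\|x_i^t-\bar x^t\|^2$, and Jensen's inequality concludes. ∎

### A.3 Gossip Keeps Every Coordinate Smooth

In Appendices A.3–A.5 we work under the hypotheses of Theorem 2. Let $p$ be the least even integer with $p\ge40A/\gamma$, and put $s=\lceil3A/\gamma\rceil$ and $r_0=100p^2s$. Constants $C$ and $O(\cdot)$ depend only on $A,\gamma,r,\kappa$, and $n$ is large.

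An event is *rare* if its probability is $O(n^{-5A})$. Any event of probability $O(n^{-\gamma p/8})$ is rare. Since $ndT\le n^{3A}$, a union of $O(ndT)$ rare events has probability $o(\delta)$.

For $y\in\mathbb Z^n$ let $\varphi_y(\omega)=\frac1n\sum_je^{\mathrm i\omega y_j}$. Set $a=(2\pi q\kappa)^{-2}$ and

$$\psi(\omega)=\max\big\{e^{-a\sqrt{G|\omega|}},\,n^{-\gamma}\big\}.$$

Call $y$ *regular* if $\sigma(y)\le5G$ and $|\varphi_y(\omega)|\le\psi(\omega)$ whenever $\frac1{qG}\le|\omega|\le\pi$.

**Lemma 2.** *With probability at least $1-\delta_0-o(\delta)$, every column of every $\theta^t$, $t\le T$, is regular.*

*Proof.* Fix $t$ and $c$. Write $y=\theta^t(c)$ and $y^+=\theta^{t+1}(c)$, and let $u\in\mathbb Z^n$ be the corresponding column of updates. We show that the event "$y$ is regular, $\sigma(u)\ge G/\kappa$, and $y^+$ is not regular" is rare. Given $\theta^t$, the entries of $y^+$ are independent.

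*Spread.* Let $Y_i=y_i^+-\bar y$, so that $|Y_i|\le|M(y)_i|+2G$. By (2), Lemma 1(b) and Markov's inequality, $\max_i|Y_i|>Gn^{1/8}$ has probability $O(n^{1-p/8})$ and is rare.

Given $\theta^t$ with $y$ regular, the variables $\min\{Y_i^2,G^2n^{1/4}\}$ are independent, and the average of their means is at most $2\sigma(y)^2/q+8G^2\le9G^2$. By Hoeffding's inequality, their average exceeds $10G^2$ with probability at most $e^{-2\sqrt n}$. Hence $\sigma(y^+)\le5G$ outside a rare event.

*Expected characteristic function.* Fix $\omega\in[\frac1{qG},\pi]$. The function $x\mapsto e^{\mathrm i\omega(\lfloor x/q\rfloor-x/q)}$ on $\mathbb Z$ is $q$-periodic and has modulus one. It therefore equals $\sum_{j=0}^{r}c_je^{2\pi\mathrm ijx/q}$ with $|c_j|\le1$. Writing $\omega_j=(\omega+2\pi j)/q$, we obtain

$$\mathbb E[\varphi_{y^+}(\omega)\mid\theta^t]=\sum_{j=0}^rc_j\,\varphi_y(\omega_j)^r\cdot\frac1n\sum_ie^{\mathrm i(\omega_jy_i+\omega u_i)}.$$

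For $j\ge1$, the frequency $\omega_j$ is at distance at least $\pi/q$ from $2\pi\mathbb Z$. Since $G\ge n$, we have $\psi(\pi/q)=n^{-\gamma}$. These terms contribute at most $rn^{-\gamma r}\le n^{-1/3}$ in total.

We claim that the term $j=0$ has modulus at most $\psi(\omega)^2$. If $\omega\ge1/G$, it is at most $\psi(\omega/q)^r\le\psi(\omega)^2$, because $r\ge2\sqrt q$.

Now let $\omega\le1/G$. For $x\in\mathbb R^n$ and independent uniform $I,I'\in[n]$, define

$$\Phi(x)=\Big(1-\Big|\frac1n\sum_je^{\mathrm ix_j}\Big|^2\Big)^{1/2}=\sqrt2\,\Big\|\sin\frac{x_I-x_{I'}}2\Big\|_{L^2}.$$

The second expression shows that $\Phi$ is even and subadditive. Since $|\omega(u_I-u_{I'})|\le2$ and $|\sin(z/2)|\ge|z|/\pi$ for $|z|\le\pi$, we have $\Phi(\omega u)\ge2\omega\sigma(u)/\pi\ge2/(\pi q\kappa)$. So one of $\Phi(\omega y/q)$ and $\Phi(\omega y/q+\omega u)$ is at least $1/(\pi q\kappa)$. In either case the term $j=0$ is at most $(1-(\pi q\kappa)^{-2})^{1/2}\le e^{-2a}\le\psi(\omega)^2$. This proves the claim.

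*Concentration.* Take a grid of mesh at most $1/(Gn)$ in $[\frac1{qG},\pi]$ that contains $\pi$ and has $O(Gn)$ points. By Hoeffding's inequality, outside a rare event $|\varphi_{y^+}|\le\psi^2+2n^{-1/3}$ on the whole grid. The function $|\varphi_{y^+}|$ is even and $\sigma(y^+)$-Lipschitz, and $\psi$ is non-increasing in $|\omega|$. Rounding $\omega$ up to the grid gives $|\varphi_{y^+}|\le\psi^2+3n^{-1/3}$ on the whole range. Since $\gamma\le\frac14$,

$$\psi-\psi^2\ge n^{-\gamma}\big(1-e^{-a/\sqrt q}\big)\ge3n^{-1/3}.$$

Thus $y^+$ is regular.

*Initialization.* The same spread and concentration arguments apply to $\theta^0(c)$, with $Y_i=\theta_i^0(c)-\theta_{\rm init}(c)$. The expected characteristic function has modulus $|\cos(\omega/2)|^{4G^2}\le e^{-G^2\omega^2/2}$. This is at most $\psi(\omega)^2$, because $(G\omega)^{3/2}\ge q^{-3/2}\ge4a$.

A union bound over $t$ and $c$, together with Assumption 4, completes the proof. ∎

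### A.4 Sums of a Few Samples Hide Small Changes

For laws $P,Q$ on $\mathbb Z$ and an integer $j\ge2$, the Matusita distance is

$$H_j(P,Q)=\Big(\sum_x\big|P(x)^{1/j}-Q(x)^{1/j}\big|^j\Big)^{1/j}.$$

It is a metric, and $H_2$ is the Hellinger distance. The function $z\mapsto|z^{1/j}-1|^j$ is convex, so $H_j^j$ is jointly convex. In particular, adding the same independent variable to both arguments does not increase it. We apply $H_j$ to random variables through their laws. Write $\nabla\nu(x)=\nu(x)-\nu(x-1)$.

**Lemma 3.** *Let $Z$ be a sum of $j(j+1)$ independent, finitely supported integer variables whose laws $\nu$ satisfy $\sum_x|\nabla\nu(x)|\le V$. Then $H_j(Z,Z+z)\le C_jV|z|$ for every integer $z$.*

*Proof.* By the triangle inequality we may take $z=1$.

Write $\nu=\int_0^\infty\mathbb 1\{\nu>\tau\}\,d\tau$ and split each level set into maximal integer intervals. This represents $\nu$ as the uniform law on a random interval, whose cardinality $\ell$ satisfies $\mathbb E[1/\ell]=\frac12\sum_x|\nabla\nu(x)|\le V$.

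Divide the summands into $j+1$ groups of $j$, and select a longest interval in each group. Let $\ell_*$ be the smallest selected length. Then $\ell_*^{-j}$ is at most the sum, over the groups, of the product of the $j$ reciprocal lengths. By independence, $\mathbb E\ell_*^{-j}\le(j+1)V^j$.

Cut each selected interval into pieces with lengths in $[\ell_*,2\ell_*)$. Condition on the pieces that contain the selected summands and on the values of all other summands. By convexity, it suffices to prove $H_j^j(U,U+1)\le C_j\ell_*^{-j}$, where $U$ is a sum of $j+1$ independent uniform variables on $\{0,\dots,\ell_i-1\}$ with $\ell_*\le\ell_i<2\ell_*$.

The law $\mu$ of $U$ is symmetric and log-concave on $\{0,\dots,N\}$, where $N\le2(j+1)\ell_*$. The term of $H_j^j$ at $x$ is at most

$$\frac{|\nabla\mu(x)|^j}{\max\{\mu(x),\mu(x-1)\}^{j-1}}.$$

For $0\le x<\ell_*$ we have $\mu(x)=\binom{x+j}{j}/\prod_i\ell_i$ and $\nabla\mu(x)=\mu(x)\,j/(x+j)$. The term is then at most $j^j\ell_*^{-j-1}$. By symmetry, the same bound holds for $N-\ell_*+2\le x\le N+1$.

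For the remaining $x$, unimodality gives $\mu(x)\ge\mu(\ell_*-1)\ge1/(j!\,2^{j+1}\ell_*)$. Also $|\nabla\mu|\le\ell_*^{-2}$, because $\nabla\mu$ is $1/\ell_1$ times a difference of two values of a law bounded by $1/\ell_2$. These terms are at most $C_j\ell_*^{-j-1}$ too. Summing the $N+2$ terms proves the lemma. ∎

**Lemma 4.** *Let $y,y'$ be regular and $r/2\le r'\le r$. Let $J_1,\dots,J_{r'}$ be independent and uniform on $[n]\setminus B$, and put $Z=\sum_ly_{J_l}$ and $Z'=\sum_ly'_{J_l}$. For $j\in\{2,p\}$ and $z\in\mathbb Z$,*

$$H_j(Z,Z'+z)\le\frac CG\Big(|z|+\Big(\frac1n\sum_i|y_i-y_i'|^j\Big)^{1/j}\Big).$$

*Proof.* Let $y_0$ be an integer nearest to $\bar y$, and let $\varphi$ be the characteristic function of $y_{J_1}-y_0$. Then $|\varphi'|\le\mathbb E|y_{J_1}-y_0|\le11G$. Since $b/n\le n^{-\gamma}\le\psi$, we also have $|\varphi|\le(n\psi+b)/(n-b)\le4\psi$ for $\frac1{qG}\le|\omega|\le\pi$.

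Let $\nu$ be the law of a sum of $s$ independent copies of $y_{J_1}-y_0$. The Fourier transform of $\nabla\nu$ is $(1-e^{\mathrm i\omega})\varphi^s$. By Cauchy–Schwarz and Parseval,

$$\Big(\sum_x|\nabla\nu(x)|\Big)^2\le\sum_x\frac1{G^2+x^2}\sum_x(G^2+x^2)|\nabla\nu(x)|^2\le\frac CG\int_{-\pi}^{\pi}(1+G|\omega|)^2|\varphi(\omega)|^{2s-2}\,d\omega .$$

The integral is at most $C/G+CG^2n^{-\gamma(2s-2)}\le C/G$, because $\gamma(2s-2)\ge3A$. Hence $\sum_x|\nabla\nu(x)|\le C/G$. The same holds for $y'$.

Split the indices into two halves, and write $Z=Z_1+Z_2$ and $Z'=Z_1'+Z_2'$ accordingly. Each half has at least $p(p+1)s$ indices. By Lemma 3, shifting any of these four partial sums by $z'$ moves its law by at most $C|z'|/G$ in $H_j$.

Conditioning on the first half and using convexity gives

$$H_j(Z_1+Z_2,\;Z_1'+z+Z_2)\le\tfrac CG\|Z_1'+z-Z_1\|_{L^j}.$$

Conditioning on the second half gives

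$$H_j(Z_1'+z+Z_2,\;Z_1'+z+Z_2')\le\tfrac CG\|Z_2'-Z_2\|_{L^j}.$$

The triangle inequality and Minkowski's inequality conclude. ∎

### A.5 Proof of Theorem 2

We first record a martingale form of advanced composition.

**Lemma 5.** *Let two measures $\mathbb P,\mathbb Q$ generate a finite sequence of discrete variables $X_i$, with conditional laws $P_i,Q_i$ given the past. Put $\mathcal L_i=\log(P_i(X_i)/Q_i(X_i))$. If $\zeta>0$ and $0<\zeta^2\Lambda\le V\le\Lambda$, then*

$$\mathbb P\Big(\sum_i\mathcal L_i>25\sqrt{V\Lambda},\ \ \sum_iH_2(P_i,Q_i)^2\le V,\ \ \max_i\mathcal L_i\le\zeta\Big)\le e^{-\Lambda}.$$

*Moreover, $P_i(\mathcal L_i>\zeta)\le(2pH_p(P_i,Q_i)/\zeta)^p$.*

*Proof.* Let $\nu=\sqrt{\Lambda/V}\ge1$, so that $\nu\zeta\le1$, and let $z=e^{-\mathcal L_i/2}$. Then

$$e^{\nu\min\{\mathcal L_i,\zeta\}}\le1+2\nu(1-z)+3e^2\nu^2(1-z)^2 .$$

For $z\ge e^{-\zeta/2}$ this is Taylor's formula for $z^{-2\nu}$. For smaller $z$, the left side stays constant while the right side grows.

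Under $P_i$ we have $\mathbb E(1-z)=H_2^2/2$ and $\mathbb E(1-z)^2\le H_2^2$. Hence $\exp\big(\sum_i[\nu\min\{\mathcal L_i,\zeta\}-24\nu^2H_2(P_i,Q_i)^2]\big)$ is a supermartingale, and Markov's inequality gives the first claim. The second follows from $H_p^p\ge P_i(\mathcal L_i>\zeta)(1-e^{-\zeta/p})^p$ and $\zeta\le1$. ∎

**Step 1: two measures with the same view.** Fix inputs adjacent at $v\notin B$. We define measures $\mathbb P,\mathbb Q$ on pairs of trajectories $(\theta,\theta')$. Under both, $\theta^0=\theta'^0$ and the coalition's indices for round $0$ are drawn as in Algorithm 1. Round $t$ has three stages.

*(i)* Draw the coalition's indices for round $t+1$. An honest entry $(i,c)$ is *exposed* if the coalition will fetch it in round $t+1$, and *hidden* otherwise. For each honest entry, also draw its *pattern* for round $t$: which of its $r$ indices fall in $B$, and their values. Given the pattern, its other indices are independent and uniform on $[n]\setminus B$.

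*(ii)* Update the coalition's rows in both trajectories by the protocol.

*(iii)* Independently for each honest entry, draw integers $X'$ and $X$, and set $\theta_i^{t+1}(c)=\lfloor X/q\rfloor$ and $\theta_i'^{t+1}(c)=\lfloor X'/q\rfloor$.

Only stage (iii) differs between the measures. Define

$$N(J)=\theta_i^t(c)+\sum_l\theta^t_{J_l}(c)+q\,u_i^t(\theta_i^t)(c),$$

and define $N'(J)$ likewise from $\theta'^t$ and $u_i'^t$. Put $e^t=\theta'^t-\theta^t$ and $z_c=\operatorname{round}(q\,\bar e^t(c))$. Note that $|z_c|\le2q|\bar e^t(c)|$.

- Under $\mathbb P$, draw $J$ given the pattern and set $X=N(J)$. Set $X'=X$ if the entry is exposed, and $X'=N'(J)-z_c$ if it is hidden.
- Under $\mathbb Q$, draw $X'$ from the law of $N'(J)$ given the pattern. Then draw $X$ from its conditional law under $\mathbb P$ given $X'$, taking $X=X'$ where that law is undefined.

The recorded history consists of the initial draws, the draws of stage (i), and the pairs $(X',X)$. It does not include the indices that honest nodes choose among honest nodes.

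Under $\mathbb P$, the trajectory $\theta$, jointly with the patterns and the coalition's indices, is a true run on $\mathcal D$. Under $\mathbb Q$, the same holds for $\theta'$ and $\mathcal D'$. By induction, under both measures $\theta$ and $\theta'$ agree on the coalition's rows and on every entry it fetches. They therefore define the same view. The log-likelihood ratio of a history is the sum of the log-likelihood ratios of the draws $X'$.

**Step 2: the trajectories stay close under $\mathbb P$.** Put

$$\rho=\frac bn+\lambda^2\in\Big[\frac1n,1\Big],\qquad W=dT\Delta^2\rho,\qquad K=\Delta\big(1+\sqrt{d\rho}\big).$$

The conditions $T\ge n^\gamma$ and $dT\ge n^{1+\gamma}$ give

$$K^2n^\gamma\le4W.\tag{3}$$

Let $w_i^t=u_i'^t(\theta_i'^t)-u_i^t(\theta_i^t)$. By Assumptions 2 and 3, $w^t=w^{(1)}+w^{(2)}$, where $\|w^{(1)}\|\le\lambda\|e^t\|+\sqrt{nd}$ and $w^{(2)}$ is supported on row $v$ with entries of size at most $\Delta$. The shift $z_c$ cancels the mean of $e^t(c)$, so

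$$e_i^{t+1}(c)=\begin{cases}M(e^t)_i(c)+w_i^t(c)+\xi_i^t(c)&\text{if }(i,c)\text{ is hidden},\\0&\text{otherwise},\end{cases}\qquad|\xi_i^t(c)|\le2.\tag{4}$$

In particular,

$$\|e^{t+1}\|\le\|M(e^t)\|+\lambda\|e^t\|+4\Delta\sqrt d.\tag{5}$$

Since $e^0=0$, Lemma 1(b) gives $\|e^t\|_{L^p}\le8\Delta\sqrt d$ for all $t$. As $\Delta\ge n$, we have $\sqrt{nd}\le\Delta\sqrt{d\rho}$, and hence $\|w^t(c)\|_{L^p}\le9K$. Applying Lemma 1(b) to one column of (4) then gives $\|e^t(c)\|_{L^p}\le15K$. By Markov's inequality, with probability $1-o(\delta)$,

$$\|e^t(c)\|+\|w^t(c)\|\le Kn^{\gamma/8}\qquad\text{for all }t<T\text{ and all }c.\tag{6}$$

The privacy costs of the exposed and hidden entries will be controlled by

$$Y_{t,c}=\sum_{i:\,(i,c)\text{ exposed}}\Big(e_i^t(c)^2+w_i^t(c)^2+\frac{\|e^t(c)\|^2}n\Big),\qquad U_{t,c}=n\,\bar e^t(c)^2 .$$

Let $\mathbb E_t$ denote expectation given the history before round $t$. We claim that

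$$\mathbb E_t\|e^{t+1}\|^2\le\tfrac14\|e^t\|^2+64\,d\Delta^2,\qquad\mathbb E_t\sum_c\big(Y_{t,c}+U_{t+1,c}\big)\le C\rho\big(\|e^t\|^2+d\Delta^2\big).\tag{7}$$

The first bound follows from (5) and Lemma 1(a). The bound on $Y$ holds because each entry is exposed with probability at most $br/n$, independently of the past.

To bound $U$, condition on the set $\mathcal H$ of hidden rows of column $c$. Its complement has at most $bq$ elements, and it is independent of the honest nodes' indices. Since $\sum_{i\in\mathcal H}\tilde e_i^t(c)=-\sum_{i\notin\mathcal H}\tilde e_i^t(c)$, Lemma 1(a) and Cauchy–Schwarz give

$$\mathbb E_t\Big(\sum_{i\in\mathcal H}M(e^t)_i(c)\Big)^2\le\frac{bq+r}{q^2}\|e^t(c)\|^2\le b\,\|e^t(c)\|^2 .$$

By (4),

$$\mathbb E_tU_{t+1,c}\le4\Big(\frac bn\|e^t(c)\|^2+\|w^{(1)}(c)\|^2+\frac{\Delta^2}n+4n\Big).$$

Summing over $c$ and using $n\le\Delta^2/n$ proves (7).

We now pass from conditional expectations to sums. For any nonnegative adapted sequence $Z_j$ and any $m_0>0$, the inequality $e^z\le1+2z$ on $[0,1]$ and Markov's inequality show that, with probability at least $1-n^{-5A}$,

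$$\sum_j\min\{Z_j,m_0\}\le2\sum_j\mathbb E[Z_j\mid\text{past}]+5A\,m_0\log n .$$

Reveal each round column by column. Because $k=d$, the columns of a round are drawn independently given the previous rounds, so the relevant conditional expectations are $\mathbb E_t$. Apply the inequality to the sequences $\|e^{t+1}(c)\|^2$ and $U_{t+1,c}$ for $t+1<T$, and to $Y_{t,c}$ for $t<T$, with $m_0=3K^2n^{\gamma/4}$.

On the event (6) the truncation has no effect, and $m_0\log n=O(W)$ by (3). The first bound in (7) gives $\sum_{t<T}\|e^t\|^2\le\frac12\sum_{t<T}\|e^t\|^2+O(dT\Delta^2)$, so this sum is $O(dT\Delta^2)$. The second bound then shows that, with probability $1-o(\delta)$,

$$\sum_{t<T}\sum_c\big(Y_{t,c}+U_{t,c}\big)\le CW.\tag{8}$$

**Step 3: the privacy loss.** Let $\tau$ be the first round $t<T$ in which, after stage (i), one of the following holds:

- a column of $\theta^t$ or of $\theta'^t$ is not regular;
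- some pattern has more than $r/2$ indices in $B$.

Set $\tau=T$ if there is no such round. We stop the history at that moment.

Before stopping, Lemma 4 applies to every draw of $X'$. For an exposed entry, the two laws are those of $N(J)$ and $N'(J)$. The values fetched from the coalition agree, so we use the lemma with $y=\theta^t(c)$, $y'=\theta'^t(c)$ and $z=e_i^t(c)+q\,w_i^t(c)$. For a hidden entry, the laws are those of $N'(J)-z_c$ and $N'(J)$, so we use it with $y=y'=\theta'^t(c)$ and $z=z_c$.

It follows that the squared Hellinger distances in column $c$ of round $t$ sum to at most $C(Y_{t,c}+U_{t,c})/G^2$. On the event (8), their total is at most $V=C'W/G^2$, for a suitable constant $C'\ge1$.

Each of these draws also has $H_p\le C(\|e^t(c)\|+\|w^t(c)\|)/G$. Put $\zeta=Kn^{\gamma/4}/G$ and $\Lambda=\log(4/\delta)$, and choose $C_0$ so that $25\sqrt{V\Lambda}\le\varepsilon$. Since $\varepsilon\le1$ we have $V\le\Lambda$, and (3) gives $\zeta^2\Lambda\le V$.

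Whenever column $c$ satisfies the bound in (6) at time $t$, Lemma 5 shows that a given draw in it has log-likelihood ratio above $\zeta$ with conditional probability at most $(Cn^{-\gamma/8})^p$. This is rare. By the first part of Lemma 5, the log-likelihood ratio of the stopped history exceeds $\varepsilon$ with $\mathbb P$-probability at most $\delta/4+o(\delta)$. So every event $\mathcal E$ determined by the stopped history satisfies

$$\mathbb P(\mathcal E)\le e^\varepsilon\,\mathbb Q(\mathcal E)+\delta/2.\tag{9}$$

**Step 4: removing the stopping rule.** Given a set $\mathcal S$ of views, let

$$\mathcal E=\{\tau=T,\ \mathrm{View}_B\in\mathcal S\}\cup\{\tau<T,\ \text{some column of }\theta'^{\tau}\text{ is not regular}\}.$$

A given pattern has more than $r/2$ indices in $B$ with probability at most $2^rn^{-\gamma r/2}$, which is rare. Apply Lemma 2 to $\theta$ under $\mathbb P$ and to $\theta'$ under $\mathbb Q$. This gives

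$$\mathbb P(\mathrm{View}_B\in\mathcal S)\le\mathbb P(\mathcal E)+\delta_0+o(\delta),\qquad\mathbb Q(\mathcal E)\le\mathbb Q(\mathrm{View}_B\in\mathcal S)+\delta_0+o(\delta).$$

Combining these with (9) and $e^\varepsilon\le3$ yields

$$\mathbb P(\mathrm{View}_B\in\mathcal S)\le e^\varepsilon\,\mathbb Q(\mathrm{View}_B\in\mathcal S)+\delta+4\delta_0 .$$

By Step 1, this is the statement of the theorem. ∎

### A.6 Proof of Theorem 3

Let $\alpha=gd\sqrt{b\log(1/\delta)}/(nm\varepsilon)$, so that the claimed error is $O(R\alpha)$. For a large constant $C_1$, choose

$$T=\Big\lceil n^2\Big(1+\frac{LR+g\sqrt d}{\alpha}\Big)^2\Big\rceil,\qquad\eta=\frac R{\alpha T},\qquad h=\frac{\eta g}{mn},\qquad\Gamma=C_1\alpha\sqrt{\frac{nT}d},$$

and take $G$ as in Theorem 1. Then $\Gamma\ge4g$, $\lambda=\eta L\le n^{-2}$ and $T\ge n^2$. For large $n$, both $T$ and $G$ are at most $n^{A'}$, where $A'\ge A$ depends only on $A$. We apply Theorem 2 with $A'$.

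*Privacy.* One record changes each coordinate of $\nabla f_v$ by at most $2g/m$. So Assumption 3 holds with $\Delta=2n+1$, and $\Delta/G\le3g/(m\Gamma)$.

For any states and any input, each column of updates has standard deviation at least

$$\frac\eta h\big(\Gamma\sigma(\chi)-g\big)-\frac12\ \ge\ \frac{\eta\Gamma}{2h}\ \ge\ \frac G4 .$$

Thus Assumption 4 holds with $\kappa=4$ and $\delta_0=0$. The privacy parameter in Theorem 2 is at most

$$C_0\,\frac{3g}{m\Gamma}\sqrt{\frac{2dTb\log(1/\delta)}n}=\frac{3\sqrt2\,C_0}{C_1}\,\varepsilon,$$

which is at most $\varepsilon$ once $C_1\ge3\sqrt2\,C_0$.

*Utility.* We have $S=O(\alpha\sqrt{nT})$ and $\beta=O(LR\sqrt{n/T})+g\sqrt d/(mn)=O(\alpha)$. Since $\eta T=R/\alpha$ and $\eta L\le1/n$, each of the four terms in the convex bound of Theorem 1 is $O(R\alpha)$. ∎

### A.7 Proof of Theorem 4

In each case we define numbers $x_i^t$ that the attacker can evaluate on its own model and on every fetched copy of one fixed chunk. They will satisfy

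$$x_i^{t+1}=\bar x^t+M(x^t)_i+a_0+\Delta\,\mathbb 1\{i=v\text{ and the input is }\mathcal D'\}+\xi_i^t,\qquad|\xi_i^t|\le2\sqrt d,\tag{10}$$

where $a_0$ is a constant.

- In case 1, the first chunk has at least $n$ coordinates. It therefore supports a unit vector $z$ orthogonal to every $u_i-u_1$. Put $x_i^t=\langle z,\theta_i^t\rangle$ and $u_v'=u_v+\operatorname{round}(\Delta z)$.
- In case 3, do the same with $z$ the $c$-th basis vector.
- In case 2, the attacker simulates a run $\hat\theta$ on $\mathcal D$, started from $\theta_{\rm init}$ and using the true indices. Put $x_i^t=\theta_i^t(1)-\hat\theta_i^t(1)$, and obtain $u_v'$ by adding $\Delta$ to $u_v(1)$.

Apply Lemma 1(c) with $p=2$ and $D_0\le G$. For $t\ge t_0=\lceil\log_2G\rceil$, it gives $D_t\le9\sqrt d$ under $\mathcal D$ and $D_t\le5\Delta$ under $\mathcal D'$.

The attacker, node $o$, watches the $\lceil6n/r\rceil$ rounds after $t_0$, all of which occur before round $n$. In these rounds it fetches between $6n$ and $7n$ values. It reports $\mathcal D'$ if some fetched value exceeds its own current value by more than $\Delta/2$.

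Under $\mathcal D$, Chebyshev's inequality bounds the probability of a report by $7n\,(18\sqrt d)^2/(\Delta/2)^2=O(1/n)$.

Under $\mathcal D'$, call a round *bad* if $x_v^t-x_o^t\le\Delta/2$. By (10), this requires $|M(x^{t-1})_v-M(x^{t-1})_o|\ge\Delta/4$, which has probability at most $1600/q$ by Lemma 1(a). The indices of round $t$ are independent of $x^t$, so the expected number of fetches from $v$ in bad rounds is at most $7\cdot1600/q$. The probability that $v$ is never sampled is at most $e^{-6}$. The test therefore fails with probability at most $e^{-6}+11200/q$, which is below $0.01$ for large $r$. ∎
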